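# A (1/2 − ε)-Approximation for Matroid Constrained Robust Submodular Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust submodular partitioning asks for $m$ disjoint blocks of items whose smallest value under a monotone submodular function is as large as possible. We study the version in which every block must be independent in a given matroid. Wang, Zhou, Lavania and Bilmes proved an approximation ratio of $(1-1/\mathrm e)/5\approx0.126$ for it. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with ratio $1/2-\varepsilon$, for every matroid and every $m$. The algorithm rounds a configuration relaxation. It builds most blocks by mixing items from different configurations, and builds the rest by a random local search and an absorption step.

## 1 Introduction

Many tasks require a data set to be split into blocks that each represent the whole. Examples include distributing training data over machines and forming mini-batches [19, 20]. A submodular function measures how representative a block is. A matroid expresses side conditions, such as a limit on the number of samples from each class. The welfare objective maximizes the sum of the block values and may leave some blocks poor. The robust objective maximizes the smallest value.

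Wang et al. [19] prove that a round-robin greedy algorithm has ratio $(1-1/\mathrm e)/5$ for the robust objective under any matroid. In this work we raise the ratio to $1/2-\varepsilon$ (Theorem 1). This equals the ratio that Lee et al. [17] obtain for the welfare objective under the same constraints. It also exceeds the ratio $2/5$ that Boehmer [5] obtains with no constraint.

The result has two limits. It does not reach the upper bound $1-1/\mathrm e$, which holds already for $m=1$ unless P = NP [11]. Also, the exponent of the running time grows very quickly with $1/\varepsilon$, so the algorithms of [19] remain the practical choice.

The main observation is that a block does not need the large items of an optimal block. It only needs a small set $C$ to which those items would add at most about $f(C)$. We construct such sets in three ways: by mixing many configurations, by dropping one item, and by replacing the most valuable item. Mixing produces almost all blocks. Dropping frees a small supply of items, and replacing turns that supply into the missing blocks.

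## 2 Related Work

Without constraints, Krause et al. [16] and Barman & Krishnamurthy [3] give constant ratios. Ghodsi et al. [13] obtain $1/3$, Ben Uziahu & Feige [4] obtain $10/27$, and Boehmer [5] obtains $2/5$.

For a matroid constraint, the best algorithmic bounds we know of are those of Wang et al. [19]: $(1-1/\mathrm e)/5$ and $1/(m+2)$ in general, and $(1-1/\mathrm e)^2/3$ for a cardinality constraint. Boehmer [5] shows that the configuration LP has integrality gap at most $5$ under matroid constraints. That proof gives an estimate of the optimum but does not construct blocks.

We use several known ideas. Configuration relaxations for max-min allocation come from Bansal & Sviridenko [2], and rounding inside the ellipsoid method from Carr et al. [7]. Constraint (P4) and its analysis by Poisson clocks follow Calinescu et al. [6]. Guessing the large items for a bounded number of objectives appears in [9]. Our local search uses the exchanges and the basic inequality of Lee et al. [17], and Chekuri et al. [10] use these exchanges for randomized rounding. The potential in Lemma 7 is built from principal partitions, also called water levels [12, 15]. Alon et al. [1] prove related near-lossless selection results for matroid unions. The last step is modelled on the absorbing method [18].

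## 3 Preliminaries and Formulation

Let $f:2^V\to\mathbb Q_{\ge0}$ be monotone, submodular and normalized, with values of polynomial bit length. Write $f(A\mid B)=f(A\cup B)-f(B)$ and $n=|V|$. Let $\mathcal M$ be a matroid on $V$ with rank function $\operatorname{rk}$. Both $f$ and $\mathcal M$ are given by oracles. The problem is

$$\mathrm{OPT}=\max\Big\{\min_{j\in[m]}f(A_j):\ A_1,\dots,A_m\text{ are disjoint and independent in }\mathcal M\Big\}.\tag{1}$$

As in [19], items may remain unassigned. Besides Ramsey's theorem and the ellipsoid method [14], we use two published results.

**Fact 1 (Pipage Rounding [6, 9]).** *A point $u$ of a matroid polytope can be rounded in polynomial time to a random independent set $B$, by a martingale that changes at most two coordinates per step. For every submodular $h$, $\mathbb E\,h(B)$ is at least the multilinear extension of $h$ at $u$. In particular, distinct coordinates are nonpositively correlated.*

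**Fact 2 (Short Exchanges [17]; see also [8, Section 3.1.1]).** *Let $A,D$ be common independent sets of two matroids, and let $1/\varepsilon$ be an integer. There is a nonnegatively weighted family of sets $P\subseteq A\triangle D$, with $|P|\le4/\varepsilon$ and $A\triangle P$ independent in both matroids, that covers each element of $A\setminus D$ with weight $1$ and each element of $D\setminus A$ with weight $1-\varepsilon$.*

### 3.1 Normalization and Parameters

Let $1/\varepsilon\ge20$ be an integer. Delete all loops, and assume $\mathrm{OPT}>0$. If $\mu_0$ is the $m$-th largest singleton value, then $\mu_0\le\mathrm{OPT}\le n\mu_0$. We can therefore guess $\mu\in[(1-\varepsilon)\mathrm{OPT},\mathrm{OPT}]$ and replace $f$ by $\min\{1,f/\mu\}$.

The notation $O(\cdot)$ hides factors depending only on $\varepsilon$. Take an integer $k_0$ sufficiently large in terms of $\varepsilon$, and put

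$$k=\lceil k_0\exp(1/\varepsilon)\rceil,\quad \delta=k^{-6},\quad \sigma=\frac{\delta}{2k},\quad \zeta=\exp(-k_0/1200)\le\delta^2,\quad \ell=\frac4\varepsilon .$$

Add $mk/\varepsilon$ coloops of zero marginal value, and let $n$ count them too. Fix disjoint independent sets $O_1,\dots,O_m$ with $f(O_j)=1$ and $|O_j|\ge k$.

Lemma 2 will supply an integer $r$. For each possible $r$, choose

$$T,\quad k',\quad 1/\eta,\quad N,\quad L,\quad Q,\quad 1/\theta,\quad \Gamma$$

in this order, each sufficiently large in terms of $\varepsilon,k,r$ and its predecessors. We write $o(1)$ for a quantity that these choices make as small as we wish in terms of $\varepsilon,k,r$.

### 3.2 Labelled Items

An *element* is a pair $v=(e,\lambda_v)$ of an item $e$ and a *label* $\lambda_v\in\{0,1/n,\dots,1\}$. We identify $e$ with $(e,1)$. Extend $\mathcal M$ by making all copies of an item parallel, and let $\mathcal P$ be its polytope. For a set $S$ of elements, define

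$$g(S)=\min_{Y\subseteq S}\big\{f(\text{items of }S\setminus Y)+\lambda(Y)\big\}.$$

This convolution with a modular function is monotone and submodular, and it can be evaluated by submodular minimization. It satisfies $g(v\mid S)\le\lambda_v$ and $g(S)\le f(\text{items of }S)$. Since $f\le1$, it equals $f$ on subsets of $V$.

For a vector $x$ on elements, $x(e)$ is its total on the copies of $e$. We write $x(U)=\sum_{e\in U}x(e)$, and $\lambda x$ for the vector with entries $\lambda_vx_v$.

## 4 Configuration Based Relaxation

We first describe the structure that the algorithm guesses. The proofs for this section are in Appendix A.

**Lemma 1 (Cores).** *Each $O_j$ contains an ordered core of some size $s\in[k_0,k]$ whose first item has the largest singleton value in $O_j$. The other items of $O_j$ can be given labels at most $2\varepsilon/s$, with sum at most $2$, so that the labelled block has $g$-value $1$.*

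The first item of a core is its *anchor*, and the rest of the core is its *tail*. The items outside the core are *filler*. The next lemma groups the anchors so that every item of a group can be attached to many tails.

**Lemma 2 (Anchor Classes).** *There are $r$ special blocks among the $O_j$, with $r$ bounded in terms of $\varepsilon$, and $O(k)$ disjoint classes $V_t\subseteq V$ with a partial order $\succeq$, such that the following hold.*

1. *Each special block $O_j$ contains a set $C_j$ of at most $k'$ items with $f(e\mid C_j)\le1/k'$ for all $e\in O_j$. The classes avoid these sets.*
2. *Every other block has its anchor in a class. Class $V_t$ contains $m_t\ge\Gamma$ of these anchors, and $b_t=|V_t|-m_t$ is either $0$ or at least $\Gamma$.*
3. *If $t'\succeq t$, then singleton values in $V_t\cup V_{t'}$ differ by at most $\varepsilon$.*
4. *Let $M_t=\sum_{t'\succeq t}m_{t'}$. For each $e\in V_t$, at least $M_t/(2k)$ blocks anchored in classes $t'\succeq t$ have a tail that does not span $e$.*

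*The sets $C_j$, the ordered classes and the numbers $m_t$ can be guessed from polynomially many possibilities.*

A *configuration* $c$ is an ordered independent set $C_c$ of size $s_c\in[k_0,k]$ that avoids all $C_j$, and whose first item has the largest singleton value in $C_c$ and lies in a class. We write $c\in t$ if that class is $V_t$. Configuration $c$ has a weight $z_c\ge0$ and a filler vector $x_c$.

For the special blocks, let $E$ be the set of pairs $(j,e)$ with $j$ special, $e\notin\bigcup_iC_i$ and $f(e\mid C_j)\le1/k'$. For $A\subseteq E$, put $A_j=\{e:(j,e)\in A\}$ and $f_j(A)=f(C_j\cup A_j)$. Call $A$ *feasible* if the $A_j$ are disjoint and every $C_j\cup A_j$ is independent. The feasible sets are the common independent sets of two matroids. A *move* at $A$ is a nonempty $P\subseteq E$ with $|P|\le\ell$ and $A\triangle P$ feasible. We use variables $w\in\mathbb R_{\ge0}^E$, and write $w(e)=\sum_jw_{je}$.

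Let $a_e$ and $p_e$ be the total $z$-weight of configurations that have $e$ as their anchor and in their tail, respectively. Let $d_e=w(e)+\sum_cz_cx_c(e)$. The relaxation has five groups of constraints.

- **(P1)** $\sum_{c\in t}z_c=m_t$ for all $t$, and $a_e+p_e+d_e\le1$ for all $e$.
- **(P2)** $x_c\in\mathcal P$, $(\lambda x_c)(V)\le2$, and $x_c(V_t)\le b_t$ for all $t$. The vector $x_c$ uses only labels at most $2\varepsilon/s_c$, and vanishes on the items of $C_c$ and of all $C_j$.
- **(P3)** For each $e\in V_t$, the configurations in classes $t'\succeq t$ whose tail does not span $e$ have total weight at least $M_t/(2k)$.
- **(P4)** If $z_c>0$, then $g(S)+\sum_vx_{cv}\,g(v\mid S)\ge1$ for all $S\supseteq C_c$.
- **(P5)** For every feasible $A$, there are rates $\rho_P\ge0$ on its moves such that

$$\sum_P\rho_P(\mathbf 1_{A\triangle P}-\mathbf 1_A)=(1-\varepsilon)w-\mathbf 1_A,\tag{2}$$

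$$\sum_P\rho_P\big(f_j(A\triangle P)-f_j(A)\big)\ge1-\varepsilon-2f_j(A)\quad\text{for all special }j.\tag{3}$$

These constraints define a polytope in the polynomially many variables $z_c$, $z_cx_c$ and $w$. We can separate (P1)–(P3) in polynomial time. For a given $A$, linear programming returns either the rates in (P5) or, by Farkas' lemma, a valid inequality that $w$ violates.

**Lemma 3 (Feasibility).** *For the correct guesses, the relaxation is feasible.*

An independent set $C\subseteq V$ *covers* $c$ if $|C|\le s_c$ and $f(C_c\mid C)\le f(C)+\varepsilon$. Put $\beta=1/2-3\varepsilon$ and

$$H_C(y)=\mathbb E\min\{\beta,\,g(C\cup R_y)\},$$

where $R_y$ contains each element $v$ independently with probability $1-\exp(-y_v)$.

Call a point *sound* if the following holds for every $C$. Whenever $x$ is the average of $x_c$ over at most $N$ configurations of positive weight covered by $C$,

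$$H_C(y)\ge\beta-2\zeta\quad\text{for all }0\le y\le\tfrac34x\text{ with }\big(\lambda(\tfrac34x-y)\big)(V)\le\varepsilon.\tag{4}$$

**Lemma 4 (Completion).** *There is a polynomial-time randomized test that, at any unsound point satisfying (P1)–(P3), finds a violated inequality (P4) with probability at least $\zeta$.*

Below we form pairs $(C,B)$ of independent sets in which, for some $s$, we have $|C|\le s$ and all labels in $B$ are at most $2\varepsilon/s$. Such a pair is *good* if $g(C\cup B)\ge\beta-\varepsilon$. Extending $C$ to a maximal independent subset of $C\cup B$ omits at most $s$ elements, which costs at most $2\varepsilon$. Hence a good pair yields an independent block of value at least $1/2-7\varepsilon$, even if elements of total label at most $\varepsilon$ are first deleted from $B$.

## 5 Rounding Based Algorithms

Fix a sound point satisfying (P1)–(P3). We describe three subroutines and then combine them. The proofs for this section are in Appendix B.

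The special blocks are built by a local search whose marginals follow $w$.

> **Algorithm 1: Random Local Search**
>
> 1. Start from $A=\emptyset$.
> 2. For time $T$, run the continuous-time Markov chain that moves from $A$ to $A\triangle P$ at the rate $\rho_P$ given by (P5).
> 3. If the current state has no such rates, stop and return a violated inequality.

**Lemma 5 (Special Blocks).** *With probability at least $0.99$, Algorithm 1 returns a violated inequality or ends with $f_j(A)\ge1/2-\varepsilon$ for all special $j$.*

Most other blocks take each core item from a different configuration. Consider a sequence of configurations with disjoint cores $(o^q_1,\dots,o^q_s)$, $q=1,2,\dots$, of a common size $s$. Call it *homogeneous* if:

- the class of $o^q_i$, or its lack of a class, depends only on $i$; and
- for each $h\le k+1$ and $I\subseteq[h]\times[s]$, the rank and the value $\lfloor kf(\cdot)/\varepsilon\rfloor$ of $\{o^{q_a}_i:(a,i)\in I\}$ are the same for all $q_1<\dots<q_h$.

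By Ramsey's theorem, every sufficiently long sequence with disjoint cores has a homogeneous subsequence of length $LN$. The required length depends only on $\varepsilon,k,L,N$.

**Lemma 6 (Mixing).** *In a homogeneous sequence, let $q_1<\dots<q_s<q$. Then $\{o_1^{q_1},\dots,o_s^{q_s}\}$ is independent and covers the $q$-th configuration.*

Each mixed block is described by a *request*, a nonnegative vector on elements that is split into parts with disjoint item supports. Some parts are *slots*, which are constrained by the uniform matroid of rank one. One part is a filler part $y\in\frac34\mathcal P$ with $(\lambda y)(V)\le2$, which is constrained by $\mathcal M$. Put $y_0(e)=(1-\exp(-T))(1-\varepsilon)w(e)$. We require that the requests $y_1,y_2,\dots$ be chosen independently of Algorithm 1, and that

$$y_i(e)\le2/N\quad(i\ge1),\qquad\sum_{i\ge0}y_i(e)\le1-\eta.\tag{5}$$

> **Algorithm 2: Sequential Rounding**
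>
> Initially an item is *closed* if the final state of Algorithm 1 uses it, and *open* otherwise. For $i=1,2,\dots$, put $\alpha_i(e)=\mathbf 1[e\text{ is open}]/(1-\sum_{h<i}y_h(e))$. Treat each part $y$ of $y_i$ independently as follows.
>
> 1. Obtain $u$ from $y$ by multiplying the copies of each item $e$ by $\alpha_i(e)$.
> 2. Choose $u'\le u$ in the part's polytope greedily, in order of decreasing label.
> 3. Round $u'$ by Fact 1. Output the resulting set and close its items.
> 4. Close each other item $e$ independently with probability $(u(e)-u'(e))/(1-u'(e))$.

**Lemma 7 (Sequential Rounding).** *Fix requests satisfying (5), and let $\nu=2\ell/(\eta N)$.*

1. *A slot $y$ outputs nothing with probability at most $(1-y(V))^++\sqrt{\nu y(V)}$.*
2. *A filler part $y$ has $\mathbb E\,(\lambda(u-u'))(V)\le8\nu$. For each fixed $C$, it has $\mathbb E|H_C(u)-H_C(y)|\le\sqrt{2\nu}+\nu$.*
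3. *For $U\subseteq V$, count the items of $U$ closed by Algorithm 1 or by filler parts. This count has mean $y_0(U)+\sum_{\text{filler parts }y}y(U)$, and its variance is at most $\ell$ times its mean.*

We now give the full rounding. To *sample from class $t$* means to choose $c\in t$ with probability $z_c/m_t$, independently of all other samples. Define

$$\pi_c(e)=\mathbf 1[e\in C_c]+(\lambda x_c)(e),\qquad \pi_t=\sum_{c\in t}\frac{z_c}{m_t}\pi_c .$$

> **Algorithm 3: Matroid Constrained Rounding**
>
> 1. **Special blocks.** Run Algorithm 1 and order its final state $A$. Let $\omega_j(e)$ be the gain of $(j,e)$ in $f_j$ over its predecessors, or $0$ if $(j,e)\notin A$.
>
> 2. **Draws.** For each class $t$, make $\lfloor\delta m_t\rfloor$ *short* draws and $\lfloor\sigma m_t\rfloor$ *spare* draws.
>    - A draw samples $c$ from $t$ and rounds $\frac34x_c$ to a set $B$ by Fact 1.
>    - In a short draw, $C$ is $C_c$ minus a uniformly random tail item. In a spare draw, $C$ is the tail.
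>    - The *footprint* $\Phi$ is the set of items of $C\cup B$. However, if $\sum_e\pi_{t'}(e)(\mathbf 1[e\in C_c]+x_c(e))>\theta$ for some $t'$, the draw is *cancelled* and $\Phi=\emptyset$.
>
>    Let $Z$ be the union of the footprints, and compute $\phi_e=\Pr[e\notin Z]$.
>
> 3. **Batches.** From each class $t$, sample $\lfloor(1-\delta)Nm_t/Q\rfloor$ batches of $Q$ configurations.
>    - An item $e$ is *overloaded* if, over all batches, it lies in more than $N((1-\delta)(a_e+p_e)+\eta)$ cores or receives filler mass more than $N(d_e-w(e)+\eta)$.
>    - For each sampled $c$, obtain $x'_c$ from $x_c$ by zeroing the overloaded items, the core items of its batch, and the items on which the rest of its batch has filler mass more than $1$.
>    - Discard every batch in which two cores meet. Discard $c$ if its core has an overloaded item or $(\lambda(x_c-x'_c))(V)>\varepsilon/2$.
>
> 4. **Requests.** From each batch, remove homogeneous sequences of length $LN$ until none remains. Cut each sequence, of core size $s$, into $L$ consecutive groups of size $N$. For $q=0,\dots,L-s-1$, create one request.
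>    - For $i\in[s]$, its $i$-th slot consists of the $i$-th core items of group $q+i$. Such an item $e$ has weight $(1-4\eta/\varepsilon)\mathbf 1[e\notin Z]/(N\phi_e)$.
>    - Its filler part is the average of $\frac34x'_c$ over group $q+s+1$, zeroed on $Z$.
>
>    Run Algorithm 2. A request *succeeds* if every slot outputs an item, and these items form a good pair with the filler output.
>
> 5. **Conflicts.** A draw is *heavy* if $\omega_j(\Phi)>\theta$ for some special $j$. Remove the footprints of all other draws from the special blocks. A draw is *clean* if it is neither cancelled nor heavy, $C$ meets no other footprint, and the elements of $B$ in other footprints have total label at most $\varepsilon$. Those elements are left out of its block. A short draw *succeeds* if it is clean and $(C,B)$ is good.
>
> 6. **Absorption.** Let $n_t$ count the successful requests and short draws of class $t$.
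>    - An item is *vacant* if it is not the anchor of a successful request or draw, and was not taken in a non-anchor role by Algorithm 1, a request or a draw.
>    - An item $e\in V_t$ *fits* a spare draw from a class $t'\succeq t$ if $e\notin\operatorname{span}(C)$ and $(C+e,B)$ is good. It is *flexible* if it fits at least $\sigma M_t/(3k)$ such draws.
>
>    In order of increasing $m_t$, take $m_t-n_t$ vacant flexible items of $V_t$. Give each to an unused clean spare draw that it fits.

**Lemma 8 (Few Missing Blocks).** *The requests satisfy (5). In each class, the expected fraction of spare draws that are not clean is $O(\delta k)$. Moreover, $n_t\le m_t$ and $\mathbb E(m_t-n_t)=O(\delta^2k)\,m_t$.*

**Lemma 9 (Enough Anchors).** *With probability at least $0.99$, every class $V_t$ has at least $m_t-n_t$ vacant flexible items.*

The number of missing blocks is quadratic in $\delta$, while the number of spare draws is linear in $\delta$. This is why Step 6 can finish the solution.

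**Theorem 1 (Matroid Constrained Robust Partitioning).** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for problem (1), with any matroid and any $m$, that returns disjoint independent sets $A_1,\dots,A_m$ such that, with probability at least $1-2^{-n}$,*

$$\min_{j\in[m]}f(A_j)\ge(1/2-\varepsilon)\,\mathrm{OPT}.$$

## 6 Conclusions

The best polynomial-time ratio for matroid constrained robust submodular partitioning lies between $1/2-\varepsilon$ and $1-1/\mathrm e$. Our analysis meets the value $1/2$ in both the local search inequality (3) and the covering condition, so a better ratio by this method would need to improve both. A practical algorithm with a comparable guarantee also remains open.

## A Proofs for the Configuration Based Relaxation

**Proof of Lemma 1 (Cores).** Order $O_j$ greedily. Its gains $\gamma_1\ge\gamma_2\ge\dots$ sum to $1$. Since $\sum_{s=k_0}^k\varepsilon/s>1$, some $s\in[k_0,k]$ has $\gamma_s\le\varepsilon/s$. Take the first $s$ items as the core.

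Label each later item by its gain, rounded up to a multiple of $1/n$. As $n\ge k/\varepsilon$, the labels satisfy both bounds. By submodularity, deleting any items from $O_j$ loses at most the sum of their gains. This is at most the sum of their labels, so the $g$-value is $1$. ∎

**Proof of Lemma 2 (Anchor Classes).** Divide the items into levels according to $\lfloor f(e)/\varepsilon\rfloor$. For each level $W_0$, we construct a chain $W_0\supseteq W_1\supseteq\cdots$.

Let $J_i$ be the set of blocks anchored in $W_i$, and stop if it is empty. Let $Y_i$ consist of the items of $W_i$ that fewer than $|J_i|/k$ tails of $J_i$ fail to span. Put $W_{i+1}=W_i\cap\operatorname{span}(Y_i)$.

Any $k$ or fewer items of $Y_i$ are spanned by a common tail of $J_i$. Tails have fewer than $k$ items, so $\operatorname{rk}(Y_i)<k$, and one tail spans all of $Y_i$. The anchor of that tail lies in $W_i$ and outside $\operatorname{span}(Y_i)$. Hence $\operatorname{rk}(W_{i+1})<\min\{k,\operatorname{rk}(W_i)\}$, and the chain has at most $k$ steps.

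The classes are the sets $W_i\setminus W_{i+1}$. Write $t'\succeq t$ if $t'$ equals $t$ or comes later in the same chain. An item of $W_i\setminus W_{i+1}$ is not in $Y_i$, so at least $|J_i|/k$ tails of $J_i$ fail to span it.

Next, start with $r=0$. While some class has fewer than $\Gamma(r)$ anchors, delete that class, declare its blocks special, and add their number to $r$. There are $O(k)$ iterations, so the final $r$ is bounded in terms of $\varepsilon$. At most $r$ tails are lost from each count above. Since $\Gamma\ge2kr$, property 4 follows.

For a special block, let $C_j$ be its first $k'$ items in greedy order, or the whole block if it is shorter. Remove these items from the classes. Then, if a class has fewer than $\Gamma$ non-anchors, remove those from the class too. Properties 1–3 now hold.

The construction is specified by bases of the sets $Y_i$, the deleted classes, the sets $C_j$, the removed items and the counts $m_t$. This is a bounded number of items and of integers at most $n$. ∎

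**Proof of Lemma 3 (Feasibility).** Give weight $1$ to the core of each non-special block, and let $x_c$ indicate its labelled filler. Let $w=\mathbf 1_D$, where $D=\{(j,e):j\text{ special},\ e\in O_j\setminus C_j\}$. Lemmas 1 and 2 and submodularity give (P1)–(P4).

For (P5), take the weighted moves of Fact 2. In addition, delete each single element of $A\cap D$ at rate $\varepsilon$. This gives (2).

Order $A$, and let $\omega_j(v)$ be the gain of $v\in A$ in $f_j$ over its predecessors. Submodularity gives

$$f_j(A\triangle P)-f_j(A)\ge f_j(P\setminus A\mid A)-\omega_j(P\cap A).\tag{6}$$

By fractional subadditivity, the weighted sum of the first terms is at least $(1-\varepsilon)f_j(D\mid A)\ge(1-\varepsilon)(1-f_j(A))$. Every element is removed at rate at most $1$, so the weighted sum of the terms $\omega_j(P\cap A)$ is at most $f_j(A)$. This proves (3). ∎

**Proof of Lemma 4 (Completion).** The test treats each of the polynomially many pairs $(C,x)$ in the definition of soundness. It starts from $S=C$ and adds each element $v$ at rate $x_v$ for time $3/4$. At each visited set $S$, it checks (P4) at $S\cup C_c$ for every configuration $c$ in the average.

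Suppose that the test finds a violation with probability less than $\zeta$. We show that the point is sound.

Covering gives $g(S\cup C_c)\le g(S)+f(C)+\varepsilon$. So, if the checks at $S$ pass, submodularity and averaging give

$$\sum_vx_v\,g(v\mid S)\ge G(S):=1-\varepsilon-f(C)-g(S).$$

Call the process *alive* while all checks have passed and $G>\varepsilon$. Put $a=k_0/20$. While the process is alive, $\xi_v=g(v\mid S)/G(S)$ satisfies $a\xi_v\le0.1$, because labels are at most $2\varepsilon/k_0$. Adding $v$ multiplies $G^a$ by at most $\exp(-a\xi_v)\le1-0.95a\xi_v$. Since $\sum_vx_v\xi_v\ge1$, the expectation of $G^a\mathbf 1[\text{alive}]$ decays at rate at least $0.95a$.

Suppose that all checks pass and the final set has $g(S)<1/2-\varepsilon$. Then $f(C)<1/2-\varepsilon$, and

$$G(S)>1/2-f(C)>\max\{\varepsilon,\,G(C)/2\}.$$

By Markov's inequality, this event has probability at most $(2\exp(-0.7125))^a\le\zeta$. Therefore $g(C\cup R_{3x/4})\ge1/2-\varepsilon$ with probability at least $1-2\zeta$.

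For $y$ as in (4), write $R_{3x/4}$ as the union of independent sets $R_y$ and $R_{3x/4-y}$. The total label of the second set has mean at most $\varepsilon$. By the Chernoff bound, it exceeds $2\varepsilon$ with probability at most $\exp(-k_0/6)\le\zeta$. Thus $g(C\cup R_y)\ge\beta$ with probability at least $1-3\zeta$. Since $\beta<1/2$, this gives (4). ∎

## B Proofs for the Rounding Based Algorithms

### B.1 Proofs for the Subroutines

**Proof of Lemma 5 (Special Blocks).** Fix $j$, and write $\Delta_P=f_j(A\triangle P)-f_j(A)$. By the definition of $E$, $|\Delta_P|\le\ell/k'$. By (2), each element is removed at rate at most $1$. Hence (6) gives

$$\sum_P\rho_P|\Delta_P|\le\sum_P\rho_P\Delta_P+2.$$

The expected time integral of $\sum_P\rho_P\Delta_P$ is the expected change in $f_j$, which is at most $1$. So the expected integral of $\sum_P\rho_P\Delta_P^2$ is at most $(2T+1)\ell/k'$.

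Let $Y=((1-\varepsilon)/2-f_j(A))^+$, and set $Y=0$ once a violated inequality is found. By (3), the drift of $Y^2$ is at most $-4Y^2+\sum_P\rho_P\Delta_P^2$. At time $T$, therefore,

$$\mathbb E\,Y^2\le\exp(-4T)+(2T+1)\ell/k'.$$

Our choice of $T$ and $k'$ makes this at most $\varepsilon^2/(400r)$. Markov's inequality gives $\Pr[Y>\varepsilon/2]\le1/(100r)$, and a union bound over $j$ finishes the proof. ∎

For the rest of the analysis, we continue the process even if Algorithm 1 stops early. In that case, each item switches independently until time $T$: from unused to used at rate $(1-\varepsilon)w(e)$, and back at rate $1-(1-\varepsilon)w(e)$. We also set $\omega_j=0$. This preserves the drift (2) at the level of items, and it affects only runs that have already returned an inequality.

**Proof of Lemma 6 (Mixing).** We show by induction on $i$ that

$$\{o_1^{q_1},\dots,o_i^{q_i}\}\cup\{o^q_{i+1},\dots,o^q_s\}$$

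is independent whenever $q_1<\dots<q_i<q$. For $i=0$ this set is a core.

Suppose that the claim holds for $i-1$ and fails for $i$. By homogeneity, it fails for every choice of indices. Contract $o^1_1,\dots,o^{i-1}_{i-1}$, and let $F_q$ be the span of $o^q_{i+1},\dots,o^q_s$ in the contraction. For $q\ge i$, the induction hypothesis gives $o^q_i\notin F_q$. The failure gives $o^{q'}_i\in F_q$ for $i\le q'<q$.

Thus each of $o^i_i,o^{i+1}_i,\dots,o^s_i$ lies outside the span of its predecessors. These $s-i+1$ independent items all lie in $F_{s+1}$, which has rank $s-i$. This is a contradiction.

Now let $K_i=\{o_1^{q_1},\dots,o_i^{q_i}\}$. Submodularity and homogeneity give

$$f(\{o^q_1,\dots,o^q_s\}\mid K_s)\le\sum_{i=1}^sf(o^q_i\mid K_{i-1})\le\sum_{i=1}^s\Big(f(o^{q_i}_i\mid K_{i-1})+\frac\varepsilon k\Big)\le f(K_s)+\varepsilon.\qquad∎$$

**Proof of Lemma 7 (Sequential Rounding).** Let $\chi(e)$ be the index of the request that closes $e$. It is $0$ if Algorithm 1 closes $e$, and $\infty$ if $e$ stays open.

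By (2), given the history at time $\tau\le T$, the probability that $\chi(e)=0$ is

$$\exp(\tau-T)\,\mathbf 1[e\text{ is used at time }\tau]+(1-\exp(\tau-T))(1-\varepsilon)w(e).$$

Given any history in which $e$ is open before request $i$, that request closes it with probability exactly $y_i(e)/(1-\sum_{h<i}y_h(e))$. Hence $\Pr[\chi(e)=i]=y_i(e)$ for all $i\ge0$.

Reveal the randomness one move, pipage step or closing coin at a time. By the preceding formulas, each such event makes the conditional law of $\chi(e)$ jump for at most $\ell$ items. Between jumps, these laws vary smoothly.

*Part 3.* The count is a sum of indicators, each a function of one $\chi(e)$. Its variance is the expected sum of the squared jumps of its Doob martingale. By Cauchy–Schwarz, this is at most $\ell$ times the sum of the variances of the indicators, and so at most $\ell$ times the mean.

*Part 1.* Fix a request $i$, and let $\alpha$ be the Doob martingale of $\alpha_i$. It starts at the all-ones vector, and $\mathbb E\,\alpha_i(e)^2\le1/\eta$. For any nonnegative $y'$ with $y'(e)\le2/N$ for all $e$, Cauchy–Schwarz gives

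$$\mathbb E\sum_{\text{jumps}}\Big(\sum_ey'(e)\,|\Delta\alpha(e)|\Big)^2\le\frac{2\ell}N\sum_ey'(e)\operatorname{Var}\alpha_i(e)\le\nu\,y'(V).\tag{7}$$

For a slot, $u(V)$ therefore has mean $y(V)$ and variance at most $\nu y(V)$. The slot outputs nothing with probability $\mathbb E(1-u(V))^+$, which proves part 1.

*Part 2, value.* Follow the martingale $\alpha y$ from $y$ to $u$. The change in a continuously differentiable function along it has two terms. One is the integral of the gradient, which is a mean-zero martingale. The other is the sum of the first-order Taylor remainders at the jumps.

We have $0\le\partial_vH_C\le\lambda_v$ and $|\partial_v\partial_{v'}H_C|\le\min\{\lambda_v,\lambda_{v'}\}$. By (7) with $y'=\lambda y$, the martingale term has variance at most $2\nu$. Writing $e_v$ for the item of $v$, the remainder at a jump has absolute value at most

$$\frac12\int_0^1\Big(\sum_{v:\lambda_v\ge\kappa}y_v|\Delta\alpha(e_v)|\Big)^2d\kappa.$$

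By (7), these bounds have expected sum at most $\frac12\nu(\lambda y)(V)\le\nu$. This proves the bound on $H_C$.

*Part 2, trimming.* For $u\ge0$, define

$$X_\kappa(u)=\max_S\Big\{\sum_{v\in S}u_v-\kappa\operatorname{rk}(S)\Big\},\qquad\Psi(u)=\int_{3/4}^1X_\kappa(u)\,d\kappa.$$

The function $\Psi$ is convex, vanishes on $\frac34\mathcal P$, and is at least $X_1/4$. The maximizers in $X_\kappa(u)$ are closed under union. Let $S_\kappa(u)$ be the largest one, which is a flat.

We claim that $S'=S_{\kappa'}(\tilde u)$ is contained in $S=S_\kappa(u)$ whenever $\kappa'-\kappa>\|u-\tilde u\|_1$. Otherwise $d=\operatorname{rk}(S\cup S')-\operatorname{rk}(S)\ge1$. Comparing $S$ with $S\cup S'$, and $S'$ with $S\cap S'$, gives

$$\sum_{v\in S'\setminus S}u_v\le\kappa d,\qquad\sum_{v\in S'\setminus S}\tilde u_v\ge\kappa'\big(\operatorname{rk}(S')-\operatorname{rk}(S\cap S')\big)\ge\kappa'd.$$

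This contradicts the assumption on $\kappa'-\kappa$.

The vector whose $v$-th coordinate is the measure of $\{\kappa\in[3/4,1]:v\in S_\kappa(u)\}$ is a subgradient of $\Psi$ at $u$. By the claim, each coordinate is $1$-Lipschitz in $\|\cdot\|_1$. So $\Psi$ is continuously differentiable, and its Taylor remainder for a step $\Delta$ is at most $\|\Delta\|_1^2$. Inequality (7) now gives

$$\mathbb E\,X_1(u)\le4\,\mathbb E\,\Psi(u)\le4\nu\,y(V).$$

The same bound holds after restricting $y$ and $u$ to the labels above any threshold. On each such set, the polymatroid greedy algorithm loses total mass exactly $X_1$ of the restricted vector. Integrating over thresholds gives $\mathbb E(\lambda(u-u'))(V)\le4\nu(\lambda y)(V)\le8\nu$. ∎

### B.2 Proofs for the Full Algorithm

**Proof of Lemma 8 (Few Missing Blocks).**

*Loads.* A short draw drops each tail item with probability at least $1/k$, and $\delta(1-1/k)+\sigma=\delta-\sigma$. Hence

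$$\sum_{\text{draws}}\Pr[e\in\Phi]\le\delta a_e+(\delta-\sigma)p_e+2\delta d_e\le2\delta.\tag{8}$$

In particular $\phi_e\ge1/2$, so slot entries are at most $2/N$. The vectors $x'_c$ of one batch have total mass at most $2$ on any item, so filler parts obey the same bound.

If $e$ is overloaded or in $Z$, its only load is $y_0(e)\le1-\varepsilon$. Otherwise, put $d=(1-\varepsilon)d_e$. By (8) and (P1), $\phi_e\ge(1-\delta)(a_e+p_e)+d$, and therefore $(1-\delta)(a_e+p_e)/\phi_e\le1-d$. Each sampled core position and each sampled filler vector is used by at most one request. The total load on $e$ is thus at most

$$(1-4\eta/\varepsilon)(1-d)+2\eta+d+\eta\le1-\eta,$$

because $1-d\ge\varepsilon$. This proves (5).

*Draws.* We have $\pi_t(V)\le k+2$ and $\omega_j(V)\le1$. By (P1), (8) and Markov's inequality, the expected number of cancelled or heavy draws is at most $(1+r)/\theta=o(\Gamma)$.

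By (8) and independence, the set $C$ of a draw meets another footprint with probability at most $2\delta k$. The expected label of the part of $B$ in other footprints is at most $4\delta$. So, for either kind of draw in any class, the expected fraction that is not clean is $O(\delta k)$.

In a short draw, $C$ covers $c$, because the dropped item has singleton value at most that of the anchor. By (4), Fact 1 and Markov's inequality, $(C,B)$ is good with probability $1-O(\zeta)$. The expected number of unsuccessful short draws in class $t$ is therefore $O(\delta^2k)m_t$.

*Number of requests.* Given one sampled configuration, any fixed item is overloaded with probability $O(1/(N\eta^2))$, by Chebyshev's inequality. By (P1), the rest of its batch puts expected core and filler mass at most $Q/\Gamma$ on that item. Two cores of the batch meet with probability at most $Q^2k/\Gamma$. Markov's inequality now shows that each configuration is discarded with probability $o(1)$.

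By Ramsey's theorem, Step 4 leaves $o(Q)$ undiscarded configurations in each batch. Each extracted sequence gives between $L-k$ and $L$ requests. So class $t$ has at most $(1-\delta)m_t$ requests, and $(1-\delta-o(1))m_t$ in expectation. In particular, $n_t\le m_t$.

*Effect of the draws on a request.* For nonnegative vectors, define

$$\langle\pi,\pi'\rangle=\sum_{\text{draws}}\mathbb E[\pi(\Phi)\pi'(\Phi)].$$

By (P1), $\pi_t(e)\le1/m_t\le\theta$. Given $c$ and $C$ in an uncancelled draw, $\pi_t(\Phi)$ has mean at most $\theta$. By negative correlation, its variance is at most $\theta$ times its mean. Thus (8) gives $\langle\pi_t,\pi_t\rangle\le4\theta\delta(k+2)\le\theta$.

Two independent samples from class $t$ satisfy $\mathbb E\langle\pi_c,\pi_{c'}\rangle=\langle\pi_t,\pi_t\rangle$. So, except with probability $Q^2N\theta=o(1)$, all pairs in a batch satisfy

$$\langle\pi_c,\pi_{c'}\rangle\le1/N.\tag{9}$$

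We count requests from all other batches as failures. Fix the batches, and consider a request from a batch satisfying (9).

Let $e,e'$ be distinct items of one slot. By independence of the draws, (8) and (9),

$$\frac{\Pr[e,e'\notin Z]}{\phi_e\phi_{e'}}\le\prod_{\text{draws}}\big(1+4\Pr[e,e'\in\Phi]\big)\le\exp(4/N).$$

The mass of the slot therefore has mean $1-4\eta/\varepsilon$ and variance $O(1/N)$. By Lemma 7, all slots of the request output an item with probability $1-o(1)$.

Let $x$ be the average of the original vectors $x_c$ over the request's filler group. By (8), $\langle\lambda x_c,\lambda x_c\rangle\le8\delta\le1$. Together with (9), this gives

$$\mathbb E\big[(\lambda x)(Z)^2\big]\le(4\delta)^2+\langle\lambda x,\lambda x\rangle\le16\delta^2+2/N.$$

So $(\lambda x)(Z)\le\varepsilon/2$ except with probability $O(\delta^2)$. When this holds, the filler part $y$ meets the condition in (4). By Lemma 6, $H_C(y)\ge\beta-2\zeta$ for each of the $N^s$ sets $C$ that take one item from each slot.

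*Value of a request.* Fix such a $Z$. Given the history before the request, its parts are rounded independently, and each $C$ is chosen with probability at most $(2/(\eta N))^s$. By Fact 1, the filler output $B$ satisfies

$$\mathbb E\big[(\beta-g(C\cup B))^+\mid\text{history}\big]\le\beta-H_C(u')\le2\zeta+|H_C(u)-H_C(y)|+(\lambda(u-u'))(V).$$

Multiply by the conditional probability of $C$, sum over $C$, and take expectations. For the middle term, use the bound $(2/(\eta N))^s$. For the other two terms, use that the probabilities sum to at most $1$. By Lemma 7, the result is at most

$$2\zeta+(2/\eta)^k(\sqrt{2\nu}+\nu)+8\nu=2\zeta+o(1).$$

By Markov's inequality and the preceding estimates, the request fails with probability $O(\delta^2)$. Adding the losses from requests and short draws proves the lemma. ∎

**Proof of Lemma 9 (Enough Anchors).** Fix $t$, and put $p=\sum_{e\in V_t}p_e$ and $d=\sum_{e\in V_t}d_e$. The anchor load on $V_t$ is exactly $m_t$, so $p+d\le b_t$.

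We first show that at most $(1-\sigma/2)b_t$ items of $V_t$ are taken in non-anchor roles. If $b_t=0$, then none is. Otherwise $b_t\ge\Gamma$, and there are three sources.

1. *Tails.* A slot lies entirely inside or entirely outside $V_t$. So the number of non-anchor slots inside $V_t$ is at most $1/N$ times the number of sampled tail items in $V_t$. Add the tail items taken by draws. The total is a sum of independent variables in $[0,k]$, with mean at most $(1-\delta)p+(\delta-\sigma)p$. By Chebyshev's inequality, it is at most $(1-\sigma)p+o(b_t)$ with probability $1-o(1)$.

2. *Filler of draws.* The expected count is at most $2\delta d$. It is at most $\varepsilon d/2$ with probability $1-O(\delta)$.

3. *Algorithm 1 and filler of requests.* By (P2), the sum of $x_c(V_t)/N$ over the sampled configurations has independent terms at most $b_t/N$. Its variance is therefore at most $b_t^2/N$. By Chebyshev's inequality and part 3 of Lemma 7, this source takes at most $(1-\varepsilon)d+o(b_t)$ items with probability $1-o(1)$.

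The three bounds sum to at most $(1-\sigma/2)b_t$. Each of the $n_t$ successful requests and draws uses one anchor in $V_t$. So at least $m_t-n_t+\sigma b_t/2$ items of $V_t$ are vacant.

It remains to bound the number of inflexible items. Fix $e\in V_t$, and consider a spare draw from a class $t'\succeq t$ whose tail $C$ does not span $e$. Its original anchor has singleton value at most $f(e)+\varepsilon$, so $C+e$ covers its configuration. By (4) and Fact 1, $e$ fits this draw with probability $1-O(\zeta)$.

By (P3), the expected number of draws that $e$ fits is thus at least $0.4\,\sigma M_t/k$. The draws are independent, so $e$ is inflexible with probability at most $\exp(-\Omega(\sigma m_t/k))=o(1/m_t)$.

Since $|V_t|=m_t+b_t$, the expected number of inflexible items is $o(1+b_t)$. By Markov's inequality, this number is at most $\sigma b_t/2$ with probability $1-o(1)$. This includes the case $b_t=0$, because the number is an integer. A union bound over the $O(k)$ classes finishes the proof. ∎

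**Proof of Theorem 1 (Matroid Constrained Robust Partitioning).** We first show that, at a sound point satisfying (P1)–(P3), Algorithm 3 has probability at least $1/2$ of returning either a violated inequality or $m$ blocks of value at least $1/2-7\varepsilon$.

*Special blocks.* Condition on the outcome of Algorithm 1, which is independent of the draws. In Step 5, block $j$ loses at most the sum of $\omega_j(\Phi)$ over the draws that are not heavy. The terms are independent and lie in $[0,\theta]$, and their total mean is at most $2\delta$ by (8). By Chebyshev's inequality, all $r$ losses are at most $\varepsilon$ with probability $1-o(1)$. On the event of Lemma 5, each special block then has value at least $1/2-2\varepsilon$, unless an inequality was returned.

*Absorption.* Apply Markov's inequality to Lemma 8, with a union bound over the classes. With probability at least $0.98$, every class has $m_t-n_t=O(\delta^2k^2)m_t$, and only an $O(\delta k^2)$ fraction of its spare draws is not clean. Assume also the event of Lemma 9.

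Every flexible item of $V_t$ then fits at least

$$\frac{\sigma M_t}{3k}-O(\delta k^2)\,\sigma M_t\ge\frac{\sigma M_t}{4k}\ge\frac{m_t}{8k^8}$$

clean spare draws. Step 6 treats the classes in order of increasing $m_t$. By the end of class $t$, it needs only $O(\delta^2k^3)m_t=O(k^{-9})m_t$ spare draws in total. Since $k$ is large, an unused fitting draw always exists.

*Feasibility.* We obtain $r+\sum_tm_t=m$ blocks. The mixed blocks use only open items outside $Z$. Step 5 separates the clean draws from one another and from the special blocks. Step 6 adds only vacant items. So the blocks are disjoint. The special blocks are independent because $A$ is feasible. Every other block comes from a good pair, so it is independent and has value at least $1/2-7\varepsilon$.

*The algorithm.* For each guess, run the ellipsoid method on the relaxation. At each query point, first separate (P1)–(P3). If these hold, repeat the test of Lemma 4 and Algorithm 3 polynomially many times, and check any proposed solution directly.

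Whether or not the point is sound, each repetition has probability at least $\zeta$ of producing a solution or a valid violated inequality. All these inequalities have polynomial bit length. The ellipsoid method [14] therefore makes polynomially many queries before it either receives a solution or certifies that the polytope is empty. For the correct guess, Lemma 3 excludes the second outcome. We abandon a guess if all repetitions at some point fail, and we return the best solution found over all guesses.

For fixed $\varepsilon$, all parameters are bounded, so there are polynomially many guesses, configurations and moves. By (2), Algorithm 1 makes at most $T|E|$ moves in expectation. Cutting off very long runs, and sampling with polynomially many bits, changes the success probabilities negligibly. Enough repetitions make the total failure probability at most $2^{-n}$.

Finally, remove the added coloops. In the original scale, every block has value at least $(1/2-7\varepsilon)(1-\varepsilon)\mathrm{OPT}\ge(1/2-8\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ proves the theorem. ∎
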